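\documentclass[conference,final]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\s}{\mathcal{S}}
\newcommand{\qs}{\mathcal{Q}_c}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ev}{\mathcal{E}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Explaining Connectivity Queries using Few Failures: A Tight Bound under Independent Edge Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many of the failed links of a network does it take to account for the outages that its customers report? Rodr\'iguez et al.\ observed in simulations that many failures leave no trace in such connectivity queries. We determine the worst case over all undirected networks up to a constant factor, assuming that edges fail independently, with probabilities bounded away from $1$, and that service has no hop limit. With $k$ supply and demand nodes and $\mu\ge4k$ expected failures, a subset of the true failures of expected size $O(\mu/\log(\mu/k))$ already produces exactly the same outages. Planar networks of parallel lines attain this bound. The proof rests on a separation theorem, with an exponential tail bound, for bond percolation on arbitrary finite graphs. Under further bounds on the failure probabilities, we derive tight limits on the recall of the connectivity-only Minimum Description Length estimator and on the number of edge states needed to certify the queries. The constants are large, so the results are asymptotic.
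\end{abstract}

\section{Introduction}

\noindent\textbf{Motivation.}
After an earthquake, a utility may learn which customers have service long before it learns which lines are broken. Rodr\'iguez et al.~\cite{source} proposed to infer the broken lines from this information, which they call \emph{connectivity queries}, by minimizing a Minimum Description Length (MDL) cost. Their experiments expose an obstacle. Many failed edges have no effect on who is serviced, and the method has low recall when it uses connectivity queries alone. They name these failures \emph{u-edges}, for undiscoverable, and estimate their proportion on three networks. We ask how small this proportion can be on the most favorable network.

\medskip
\noindent\textbf{Why study smallest explanations?}
Call a subset of the true failures an \emph{explanation} if it produces the same outages on its own. All failures outside an explanation can be repaired together without any customer noticing. The smallest explanation therefore measures u-edges without reference to an algorithm.

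Even one outage can need a large explanation. Let a plant feed one customer through $2^h$ parallel lines of $h$ edges each, and let every edge fail with probability $1/2$. With probability about $1/e$ all lines are broken, and an explanation needs an edge from each. This is of order $\mu/\log\mu$ edges, where $\mu$ is the expected number of failures.

We prove that no network does better by more than a constant factor. The difficulty is that an explanation must consist of edges that really failed. A small cut of the network is of no use if some of its edges survive, and the surviving components that a cut has to go around can have every size.

\medskip
\noindent\textbf{Contributions.}
The following results assume an undirected network, independent edge failures and no hop limit. Here $k$ counts the supply and demand nodes, and $\mu\ge4k$.
\begin{enumerate}
\item \textit{A tight bound on explanations.} If failure probabilities are bounded away from $1$, the smallest explanation has expected size $O(\mu/\log(\mu/k))$, and this order is attained (Theorem~\ref{thm:explain}, Proposition~\ref{prop:lines}). If every supply node may serve every demand node, $k$ can be replaced by two plus the entropy of the serviced set.
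\item \textit{A separation theorem.} The bound follows from a statement about percolation on any finite graph, which holds simultaneously for all small families of surviving components (Theorem~\ref{thm:separate}).
\item \textit{Limits on inference.} If failure probabilities are bounded away from $0$ and stay a fixed amount below $1/2$, exact minimization of the connectivity-only MDL cost, for a known disaster scenario, has expected recall $O(1/\log(\mu/k))$. If they are bounded away from $0$ and $1$, the states of $O(|E|/\log(|E|/k))$ edges, in expectation, certify all connectivity queries. Both orders are attained (Corollaries~\ref{cor:mdl} and~\ref{cor:cert}).
\end{enumerate}

\noindent We know of no earlier $o(\mu)$ bound on explanations that covers all networks, even for $k=2$.

\section{Preliminaries}

\subsection{Context and Setup}
We follow the notation of~\cite{source}. The network is a finite undirected graph $G=(V,E)$, with loops and parallel edges allowed. It has disjoint nonempty sets $V_S$ of supply nodes and $V_D$ of demand nodes. Each demand node has a list of supply nodes that may serve it. Supply is \emph{common} if every list equals $V_S$.

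For $J\subseteq E$, the \emph{serviced set} $\s(J)$ consists of the demand nodes that have a path in $G\setminus J$ to a node on their list. The path may have any length. The experiments of~\cite{source} add a hop limit, which we treat in Section~\ref{sec:hop}.

\subsection{Failure Model}
Fix a disaster scenario $o$. When there are several, our bounds on explanations apply conditionally on the one that occurs. Each edge $e$ fails independently with probability $F_e=F(e|o)<1$. Let $I$ be the set of failed edges and $\s=\s(I)$. Put
\[
\mu=\sum_e F_e,\qquad \Lambda=-\sum_e\ln(1-F_e).
\]
Thus $\Lambda$ is the code length, in nats, of the event that nothing fails. Always $\mu\le\Lambda$, and $\Lambda\le\mu/\delta$ if all $F_e\le1-\delta$.

An \emph{island} is a connected component of $G\setminus I$. A set $J\subseteq I$ \emph{separates} a family of islands if no two of them lie in the same component of $G\setminus J$.

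\subsection{Tools}
We use three standard facts.

\smallskip
\noindent\textbf{(T1)} Suppose that $Z_1,\dots,Z_N$ satisfy $\Ex e^{\theta Z_i}\le e^{\theta^2\sigma^2/2}$ for all $\theta>0$. For every event $\ev$ of positive probability,
\[
\Ex[\max_i Z_i\mid\ev]\le\sigma\sqrt{2\ln(N/\Pr(\ev))}.
\]
Indeed, Jensen's inequality bounds $\exp(\theta\,\Ex[\max_iZ_i\mid\ev])$ by $Ne^{\theta^2\sigma^2/2}/\Pr(\ev)$, and we optimize $\theta$.

\smallskip
\noindent\textbf{(T2)} (McDiarmid~\cite{mcd}.) If $B$ is a function of at most $m$ independent bits and each bit changes $B$ by at most $c$, then $\Ex e^{\theta(B-\Ex B)}\le e^{\theta^2mc^2/8}$.

\smallskip
\noindent\textbf{(T3)} (Lov\'asz~\cite{lovasz}, Cherkassky~\cite{cherk}.) Consider a multigraph with a set of terminals, in which all other nodes have even degree. Let $\lambda_t$ be the size of a minimum edge cut between terminal $t$ and the other terminals. Then there are $\frac12\sum_t\lambda_t$ edge-disjoint paths, each joining two distinct terminals.

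\section{Formulation and Approach}

\subsection{Explanations}
An \emph{explanation} is a set $J\subseteq I$ with $\s(J)=\s(I)$. Let $x=x(I)$ be the size of a smallest one. We define the \emph{u-edge proportion} as $1-x/|I|$, or $0$ if $I=\emptyset$. The estimate in~\cite{source} is computed from the output of an algorithm, whereas this quantity depends only on $I$.

\medskip
\noindent\textbf{Formal Problem Statement.}
\begin{problem}
How large can $\Ex x$ be, given $\Lambda$ and the number of supply and demand nodes?
\end{problem}

A set that separates all islands containing supply or demand nodes is an explanation. We therefore bound the cost of separating islands.

\begin{theorem}\label{thm:separate}
There is an absolute constant $c_1$ such that the following holds for every undirected network with independent edge failures and every $R\ge2$. With probability at least $1-2e^{-\Lambda/R}$, every family of at most $\Lambda/R$ islands is separated by some set of at most $c_1\Lambda/\ln R$ failed edges.
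\end{theorem}

\begin{theorem}\label{thm:explain}
Consider an undirected network with independent edge failures and no hop limit. Let $k=|V_S|+|V_D|$. If supply is common, one may instead take $k=2+\mathrm{Ent}(\s)$, where $\mathrm{Ent}$ is Shannon entropy in nats. If $\Lambda\ge4k$, then
\[
\Ex x=O\!\left(\frac{\Lambda}{\ln(\Lambda/k)}\right).
\]
If all $F_e\le1-\delta$ and $\mu\ge4k$, the expected u-edge proportion is at least $1-O_\delta(1/\ln(\mu/k))$.
\end{theorem}

The entropy here is the mean of the term $\mathcal L(\s|o)$ in the model cost of~\cite{source}.

The plan is as follows. If large islands are expensive to separate, many short routes of failed edges run between them. Repairing all but one edge of a route makes two large islands adjacent, and such adjacencies are rare. To turn this into a contradiction we must control how many routes lead to the same repaired state. We describe a route by its position along a chain of bridges, and we pay for that description with the freedom to switch routes inside an island.

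\subsection{Fair Networks}\label{sec:fair}
Until Section~\ref{sec:general}, every edge fails with probability $1/2$, there are at most $m$ edges, and no node is isolated. The \emph{volume} of a node set is the sum of its degrees in the whole network. Given a real $n\ge1$, an island is \emph{large} if its volume is at least $n$, and \emph{small} otherwise. A \emph{bridge} of an island is a surviving edge whose removal disconnects it. Table~\ref{tab} defines the quantities we use. Note that $b(C)$ is at most the number of nodes of $C$, hence at most its volume.

\begin{table}[t]
\centering
\caption{Symbols for fair networks}\label{tab}
\begin{tabular}{|p{1cm}|p{6.3cm}|}
\hline
\textbf{Symbol}&\textbf{Definition}\\\hline
$\Phi$&Least number of failed edges that separate the family of all large islands\\\hline
$X_n$&Number of edges joining two distinct large islands\\\hline
$b(C)$&One plus the largest number of bridges on a simple path in island $C$\\\hline
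$B$&Sum of $b(C)^{5/4}$ over all small islands $C$\\\hline
$W$&Total weight of all routes (Section~\ref{sec:routes})\\\hline
\end{tabular}
\end{table}

The first lemma is a version of the estimate of Aizenman, Kesten and Newman~\cite{akn,ggr}.

\begin{lemma}\label{lem:touch}
If $\Pr(\ev)\ge e^{-m/n}$, then $\Ex[X_n\mid\ev]\le21\,mn^{-1/3}$.
\end{lemma}
\pf Give a failed edge the score $+1$ and a surviving edge the score $-1$. For a fixed node set $A$, let $\xi(A)$ be the total score of the edges that have an end in an island meeting $A$. A search from $A$ reveals exactly these edges, one at a time. So $\xi(A)$ is a simple random walk stopped after at most $m$ steps, and $\Ex e^{\theta\xi(A)}\le e^{\theta^2m/2}$ for all real $\theta$. Put
\[
Z(A,A')=\xi(A)+\xi(A')-\xi(A\cup A').
\]
H\"older's inequality gives $\Ex e^{\theta Z(A,A')}\le e^{9\theta^2m/2}$. If no island meets both sets, then $Z(A,A')$ is the number of edges between the islands meeting $A$ and those meeting $A'$, because all these edges have failed.

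There are at most $2m/n$ large islands. Split them into two groups so that at least $X_n/2$ edges run between the groups, and pick one node from each island. This shows that $X_n\le2\max Z(A,A')$, where the maximum is over disjoint pairs with $|A|+|A'|\le2m/n$. Since $|V|\le2m$, the number of such pairs is at most
\[
n^{2m/n}(1+2/n)^{2m}\le\exp\big((m/n)(2\ln n+4)\big).
\]
By (T1) with $\sigma^2=9m$,
\[
\Ex[X_n\mid\ev]\le6m\sqrt{2(2\ln n+5)/n}.
\]
Finally, $2\ln n+5\le6n^{1/3}$ and $6\sqrt{12}<21$. \done

It follows that long chains of bridges are rare.

\begin{lemma}\label{lem:bridges}
If $\Pr(\ev)\ge e^{-m/n^3}$, then $\Ex[B\mid\ev]\le1300\,m$.
\end{lemma}
\pf For an integer $t\ge1$, let $Y_t$ count the bridges that split their island into two parts of volume at least $t$ each. Flipping the state of an edge exchanges being counted by $Y_t$ with being counted by $X_t$. Hence $\Ex Y_t=\Ex X_t\le21\,mt^{-1/3}$.

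Suppose $b(C)>4t$, and take a simple path in $C$ with $b(C)-1$ bridges. All but the first $t-1$ and the last $t-1$ of them have at least $t$ nodes on each side. So $C$ contributes at least $b(C)/2$ to $Y_t$. Group the islands by $4t<b(C)\le8t$, for $t=2^j$. For the remaining islands use $b(C)\le4$ and $\sum_Cb(C)\le2m$. This gives
\[
\Ex B\le2\sqrt2\,m+42\cdot8^{1/4}\,m\sum_{j\ge0}2^{-j/12}\le1270\,m.
\]

Flipping one edge replaces at most two islands by at most two others, so it changes $B$ by at most $2n^{5/4}$. By (T2), we may apply (T1) to $B-\Ex B$ with $N=1$ and $\sigma^2=mn^{5/2}$. Thus $\Ex[B\mid\ev]\le\Ex B+2m$. \done

\subsection{Routes}\label{sec:routes}
A \emph{route} is a sequence $(C_0,e_1,C_1,\dots,e_\ell,C_\ell)$ with $\ell\ge1$, in which the $C_i$ are distinct islands and $e_i$ is a failed edge joining $C_{i-1}$ to $C_i$. The islands $C_0$ and $C_\ell$ must be large and the others small. The \emph{weight} of the route is
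\[
\prod_{i=1}^{\ell-1}\frac1{10\,b(C_i)^{5/4}}.
\]
We bound the total weight $W$ first from above and then from below.

\begin{lemma}\label{lem:upper}
Let $\ev=\{\Phi>y\}$ for some $y$, with $\Pr(\ev)>0$. Then $\Ex[W\mid\ev]\le4\,\Ex[X_n\mid\ev]$.
\end{lemma}
\pf Take a failure set $I\in\ev$ and one of its routes. Repair all edges of the route except the first, obtaining $I'=I\setminus\{e_2,\dots,e_\ell\}$. The only change to the islands is that $C_1,\dots,C_\ell$ merge into one large island $D$. So $e_1$ is counted by $X_n(I')$. A subset of $I'$ that separates the large islands of $I'$ also separates those of $I$. Hence $\Phi(I')\ge\Phi(I)$, and $I'\in\ev$.

We now show how to recover the route. Let $v$ be the end of $e_1$ in $D$. Call a bridge of $D$ \emph{heavy} if its side away from $v$ has volume at least $n$. Its \emph{rank} is one plus the number of other heavy bridges between it and $v$. These notions depend only on $I'$ and $v$.

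Suppose $\ell\ge2$. A bridge of $D$ that separates $v$ from $C_\ell$ is heavy, since $C_\ell$ is large. Any other bridge outside $C_\ell$ cuts off part of a single small island $C_i$, and is not heavy. The heavy bridges outside $C_\ell$ therefore form a chain from $v$ to $C_\ell$, with ranks $1,2,\dots$, ending with $e_\ell$. Heavy bridges inside $C_\ell$ have higher rank. In particular, each of $e_2,\dots,e_\ell$ is the only heavy bridge of its rank.

Write the rank of $e_{i+1}$ as $g_1+\dots+g_i$. Then $g_i-1$ is the number of bridges of $C_i$ between the nodes where the route enters and leaves it. Hence $1\le g_i\le b(C_i)$.

The set $I'$, the edge $e_1$ with its marked end $v$, and the possibly empty list $(g_1,\dots,g_{\ell-1})$ determine $e_2,\dots,e_\ell$. They therefore determine $I$ and the route. Since $\sum_{g\ge1}g^{-5/4}\le5$, the pairs of a failure set and a route that lead to a given $(I',e_1,v)$ have total weight at most
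\[
\sum_{\ell\ge1}\Big(\sum_{g\ge1}\frac1{10\,g^{5/4}}\Big)^{\ell-1}\le2.
\]
For each $I'$ there are at most $2X_n(I')$ choices of $(e_1,v)$. So $\sum_{I\in\ev}W(I)\le4\sum_{I'\in\ev}X_n(I')$, and all failure sets are equally likely. \done

\begin{lemma}\label{lem:lower}
For every failure set and every $\tau>0$,
\[
\Phi\le16B/\tau+4e^{\tau}W.
\]
\end{lemma}
\pf Assume $\Phi>0$. Contract each island to a node and delete loops, so that only failed edges remain. Take the large islands as terminals. Let $\lambda_C$ be the size of a minimum cut between terminal $C$ and the other terminals. The union of these cuts shows that $\Phi\le\sum_C\lambda_C$.

Apply (T3) after doubling every edge. We obtain $\sum_C\lambda_C$ paths between distinct terminals that use each original edge at most twice. Some partition $(\mathcal A,\mathcal A')$ of the terminals splits the ends of at least half of these paths. Every cut between $\mathcal A$ and $\mathcal A'$ then has at least $\Phi/4$ edges. By Menger's theorem there are $\nu\ge\Phi/4$ edge-disjoint paths from $\mathcal A$ to $\mathcal A'$.

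Choose $\nu$ such paths of least total length, and orient them toward $\mathcal A'$. No path has a terminal in its interior, since it could then be shortened. Their union has no directed cycle, since deleting one would leave an integral flow of value $\nu$ on fewer edges. For a small island $C$, let $f(C)$ be its in-degree in this union, which equals its out-degree.

Draw a random route by starting with a uniform one of the $\nu$ edges leaving $\mathcal A$, and leaving each small island by a uniform outgoing edge. By induction along a topological order, each oriented edge is used with probability $1/\nu$. So a small island $C$ is visited with probability $f(C)/\nu$. A particular route in the union is drawn with probability $\nu^{-1}\prod_{i=1}^{\ell-1}f(C_i)^{-1}$. Taking the expectation over this draw only, Jensen's inequality gives
\begin{align*}
W&\ge\nu\,\Ex\prod_{i=1}^{\ell-1}\frac{f(C_i)}{10\,b(C_i)^{5/4}}\\
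&\ge\nu\exp\Big(-\frac1\nu\sum_{C:\,f(C)>0}f(C)\ln\frac{10\,b(C)^{5/4}}{f(C)}\Big)\\
&\ge\nu\,e^{-4B/\nu}.
\end{align*}
The last step uses $f\ln(a/f)\le a/e$ and $10/e<4$. Hence either $\nu\le4B/\tau$ or $\nu\le e^\tau W$. As $\Phi\le4\nu$, the lemma follows. \done

\noindent\textbf{Note:} The factors $f(C_i)$ come from switching between paths inside an island. They let us charge each island once, however many paths pass through it.

\begin{proposition}\label{prop:fair}
Let $c_0=1.3\cdot10^5$. In a fair network with at most $m$ edges, for every $n>1$,
\[
\Pr(\Phi>c_0m/\ln n)\le e^{-m/n^3}.
\]
\end{proposition}
\pf Call this event $\ev$, and suppose its probability is larger. Then Lemmas~\ref{lem:touch}--\ref{lem:upper} apply to $\ev$. Lemma~\ref{lem:lower} with $\tau=\frac16\ln n$ gives
\[
\Ex[\Phi\mid\ev]\le\frac{124800\,m}{\ln n}+336\,mn^{-1/6}\le\frac{c_0m}{\ln n},
\]
since $n^{-1/6}\le6/\ln n$. This contradicts the definition of $\ev$. \done

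\subsection{General Networks}\label{sec:general}

\noindent\textit{Proof of Theorem~\ref{thm:separate}.}
Draw independent Poisson variables $N_e$ with means $-2\ln(1-F_e)$. Replace each edge $e$ by a path of $N_e$ edges, contracting $e$ if $N_e=0$. Let the edges of the resulting network $G'$ fail independently with probability $1/2$, and declare $e$ failed if an edge of its path fails. Then $e$ survives with probability $\Ex2^{-N_e}=1-F_e$, so $I$ has the correct law. Distinct islands of $G$ lie in distinct islands of $G'$. Isolated nodes of $G'$ need no separation and can be ignored.

The number $M$ of edges of $G'$ is Poisson with mean $2\Lambda$. Therefore
\[
\Pr(M>4\Lambda)\le2^{-4\Lambda}\,\Ex2^M=2^{-4\Lambda}e^{2\Lambda}\le e^{-\Lambda/R}.
\]
Given $G'$ with $M\le4\Lambda$, apply Proposition~\ref{prop:fair} with $m=4\Lambda$ and $n=R^{1/3}$. Except with probability $e^{-4\Lambda/R}$, at most $12c_0\Lambda/\ln R$ failed edges separate all large islands of $G'$.

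Now take any family of at most $\Lambda/R$ islands of $G$. For each one whose island in $G'$ is small, add all edges leaving that island. These edges have failed, and there are at most $\Lambda R^{-2/3}\le\Lambda/\ln R$ of them. Let $J$ consist of the edges of $G$ whose paths contain a chosen edge. Then $J\subseteq I$ separates the family, and $c_1=12c_0+1$ suffices. \done

\noindent\textit{Proof of Theorem~\ref{thm:explain}.}
Let $R=\sqrt{\Lambda/k}\ge2$, so that $\Lambda/R=kR$. Let $\mathcal B$ be the event $x>c_1\Lambda/\ln R$. We claim that $\Pr(\mathcal B)\le4/R$.

If $k=|V_S|+|V_D|$, apply Theorem~\ref{thm:separate} to the islands containing supply or demand nodes. This gives $\Pr(\mathcal B)\le2e^{-kR}$.

Suppose supply is common and $k=2+\mathrm{Ent}(\s)$. If $\s=V_D$, then $x=0$. For a fixed $S\subsetneq V_D$, identify $V_S$ to one node and $V_D\setminus S$ to another, keeping all edges. When $\s=S$, these two nodes lie in different islands, and any set separating them is an explanation. Theorem~\ref{thm:separate} gives $\Pr(\mathcal B,\ \s=S)\le2e^{-kR}$. At most $e^{kR/2}$ values of $\s$ have probability at least $e^{-kR/2}$. By Markov's inequality for the code length of $\s$, the other values have total probability at most $2\,\mathrm{Ent}(\s)/(kR)$. Hence $\Pr(\mathcal B)\le2e^{-kR/2}+2/R\le4/R$.

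Since $x\le|I|$ and $\Ex|I|^2\le\mu^2+\mu\le2\Lambda^2$, Cauchy--Schwarz gives
\[
\Ex x\le c_1\Lambda/\ln R+\Lambda\sqrt{8/R}=O(\Lambda/\ln(\Lambda/k)).
\]
Finally, $\Pr(|I|<\mu/2)\le4/\mu$ by Chebyshev's inequality. So the expected u-edge proportion is at least $1-2\Ex x/\mu-4/\mu$, and we use $\mu\le\Lambda\le\mu/\delta$. \done

\section{Examples and Consequences}

\subsection{Parallel Lines}
Fix $q\in(0,1)$. Take one supply node and $d$ demand nodes, so $k=d+1$. Join each demand node to the supply node by $N$ lines of $h$ edges, with all lines internally disjoint. Every edge fails with probability $q$. Put $z=-h\ln(1-q)$ and assume $z\ge4$. A line is intact with probability $e^{-z}$, and $\Lambda=dNz$. This is the network form of the tribes function of Ben-Or and Linial~\cite{tribes}.

\begin{proposition}\label{prop:lines}
(a) If $N=\lceil2e^z/z\rceil$, then $e^z\le\Lambda/k\le3e^z$ and
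\[
\Ex x\ge\Big(1-\frac3z\Big)\frac{\Lambda}{\ln(\Lambda/k)}.
\]
(b) Let $d=1$ and $R=e^z$, with any $N$. With probability at least $e^{-\Lambda/R}$, there are two islands whose separation takes $\Lambda/\ln R$ edges.
\end{proposition}
\pf An explanation needs an edge from each of the $N$ lines of every unserviced node. In (a), the bounds on $\Lambda/k$ follow from $1/2\le d/k\le1$. A node is serviced with probability at most $Ne^{-z}\le3/z$, so $\Ex x\ge(1-3/z)\Lambda/z$. In (b), the demand node is unserviced with probability $(1-e^{-z})^N\ge e^{-2N/R}\ge e^{-\Lambda/R}$, and $N=\Lambda/\ln R$. \done

Thus both theorems are optimal up to their constants, for every fixed failure probability.

\subsection{Recall of the MDL Estimator}
Suppose the scenario is known. The connectivity probes $\qs$ contain each node of $\s$ independently with probability $\gamma_c\in(0,1]$. Drop the point-query terms from the objective of~\cite{source}. Up to an additive constant, what remains is
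\[
\sum_{e\in J}\ln\frac{1-F_e}{F_e}+\Delta(|\s(J)|),
\]
to be minimized over $J\subseteq E$ with $\qs\subseteq\s(J)$. With $p=|\qs|$ and $0\ln0=0$, the data cost is
\[
\Delta(s)=-\ln\binom sp-2p\ln\gamma_c-2(s-p)\ln(1-\gamma_c).
\]

\begin{corollary}\label{cor:mdl}
Assume no hop limit, $\delta\le F_e\le\frac12-\delta$ for all $e$, and $\mu\ge4k$ with $k=|V_S|+|V_D|$. For every $\gamma_c$, an exact minimizer $\hat I$ computed from the probes has expected recall $O_\delta(1/\ln(\mu/k))$. Parallel lines attain this order at $\gamma_c=1$.
\end{corollary}
\pf Each edge cost lies between $4\delta$ and $\ln(1/\delta)$. Also $\Delta\ge0$, because binomial probabilities are at most $1$. Comparing $\hat I$ with a smallest explanation gives
\[
4\delta|\hat I|\le x\ln(1/\delta)+\Delta(|\s|).
\]
Dropping the binomial coefficient shows that $\Ex\Delta(|\s|)\le2|V_D|\ln2$. By Theorem~\ref{thm:explain}, $\Ex|\hat I|=O_\delta(\mu/\ln(\mu/k))$. The recall $|\hat I\cap I|/|I|$ has expectation at most $2\Ex|\hat I|/\mu+4/\mu$.

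In Proposition~\ref{prop:lines}(a) with $\gamma_c=1$, a minimizer takes one edge from each line of each unserviced node. Given the probes, each such edge has failed with probability at least $q$. As $|I|\le dNh$, the expected recall is at least $q(1-3/z)/h=\Omega_\delta(1/\ln(\mu/k))$. \done

On this objective, the greedy rule of~\cite{source} adds an edge only if doing so shrinks the serviced set, so it returns at most $|V_D|$ edges. Corollary~\ref{cor:mdl} shows how far exact optimization can take the recall beyond that.

\subsection{Certifying the Queries}
A \emph{certificate} is a set of edges whose states alone determine $\s$.

\begin{corollary}\label{cor:cert}
Assume no hop limit, $\delta\le F_e\le1-\delta$ for all $e$, and $\mu\ge4k$ with $k=|V_S|+|V_D|$. The smallest certificate has expected size $O_\delta(|E|/\ln(|E|/k))$. Parallel lines attain this order.
\end{corollary}
\pf Here $\Lambda=\Theta_\delta(|E|)$. The failed edges of a certificate form an explanation, so Proposition~\ref{prop:lines}(a) gives the lower bound. Conversely, let $T=V_S\cup V_D$. We get a certificate by adding to an explanation a set $K$ of surviving edges that joins any two nodes of $T$ in the same island. By Theorem~\ref{thm:explain} it remains to bound $|K|$. We use the moat-growing idea from Steiner tree algorithms~\cite{gw}.

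Let $H_0$ have node set $T$ and no edges. In round $r\ge0$, inspect all uninspected edges incident to $H_r$, and add the surviving ones to form $H_{r+1}$. Call a component of $H_r$ \emph{active} if it has $j\ge1$ uninspected incident edges. An inactive component is an island. Let $a_r$ count the active components, and fix $\tau>0$.

Over all rounds the values $j$ sum to at most $2|E|$, so $j>\tau$ occurs at most $2|E|/\tau$ times. If $j\le\tau$, then all $j$ edges fail with conditional probability at least $\delta^\tau$, and the component is inactive from then on. This happens at most $k$ times. Hence
\[
\Ex\sum_ra_r\le2|E|/\tau+k\delta^{-\tau}.
\]

Measure distances in $G\setminus I$. Each edge of $H_r$ has one end within $r-1$ of $T$ and the other within $r$. So the nodes of $T$ in one component of $H_r$ are linked by a chain in $T$ with steps of length at most $2r$. Take a minimum spanning forest of $T$ under this distance. By Kruskal's rule, its number of edges longer than $2r$ is at most the number of components of $H_r$ minus the number of islands meeting $T$. This is at most $a_r$, so the forest has length at most $2\sum_ra_r$. Let $K$ be the union of the corresponding shortest paths, and choose $\tau$ with $\delta^{-\tau}=\sqrt{|E|/k}$. \done

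\subsection{Case Study: Hop Limits}\label{sec:hop}
Suppose now that service requires a path of at most $L$ edges.

For large $L$, Theorem~\ref{thm:explain} fails. Join one supply node to one demand node by a path of $h$ edges, each failing with probability $1/2$. Give each edge a two-edge detour that never fails. The distance is then $h+|I|$. Take $L=h+\lfloor h/2-h^{2/3}\rfloor$. With probability tending to $1$, the demand node is unserviced and $x=L-h+1=(1-o(1))|I|$. So the theorem does not follow merely from the queries carrying few bits.

For small $L$, as in the experiments of~\cite{source}, there is a simple bound: if all $F_e\le1-\delta$, then $\Ex x\le|V_D|\delta^{-L}$. Treat each demand node separately. Repeatedly choose an admissible path that avoids the failures recorded so far, inspect it up to its first failed edge, and record that edge. Stop when a path is intact or none remains. Each attempt finds an intact path with conditional probability at least $\delta^L$, and the edges recorded for all demand nodes form an explanation.

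\section{Related Work}

\noindent\textbf{Failure Inference:}
The model and the notion of u-edges come from~\cite{source}. Duffield~\cite{duffield} studied smallest consistent failure sets on trees. Ma et al.~\cite{ma} and Bartolini et al.~\cite{bart} bound the identifiability of failures from measurements along paths. Finding a cheapest cut that keeps given nodes connected was studied by Duan and Xu~\cite{duanxu}, and Duan~\cite{duan} recently gave an $O(\log|V|)$-approximation for three terminals. These works do not bound the size of an explanation inside a random failure set on a general network.

\noindent\textbf{Touching Clusters:}
The identity behind Lemma~\ref{lem:touch} is due to Aizenman, Kesten and Newman~\cite{akn}, and was simplified by Gandolfi, Grimmett and Russo~\cite{ggr}. Cerf~\cite{cerf} and Hutchcroft~\cite{hutch} developed quantitative forms. The closest argument to ours is that of Alon, Benjamini and Stacey~\cite{abs}. They show that two giant clusters in a bounded-degree expander would come close in many places, and that local repairs would then create too many touching edges. We borrow this repair step. It controls distance in the original graph, whereas a cut made of failed edges depends on routes through islands of unbounded size. Lemmas~\ref{lem:bridges}--\ref{lem:lower} deal with these routes. Drawing a random path from an acyclic flow is a standard device~\cite{lp}.

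\noindent\textbf{Cuts and Gluing:}
Dembin and Th\'eret~\cite{dt} study the number of edges in a smallest closed cut on $\mathbb Z^d$ when the surviving edges are subcritical. Theorem~\ref{thm:separate} needs no assumption on geometry, degrees or phase. Kozma and Nitzan~\cite{kn} introduced a gluing inequality for general graphs in connection with critical percolation; see~\cite{br} for recent developments. We use it only in the Appendix, as an explicit hypothesis, to sharpen a constant.

\section{Conclusions}
Under independent edge failures and without hop limits, the largest expected size of a smallest explanation has order $\Lambda/\log(\Lambda/k)$. When failure probabilities are bounded away from $1$ and failures far outnumber the supply and demand nodes, almost all failures are therefore u-edges, whatever the topology. Our constants are too large to say anything about networks of the sizes tested in~\cite{source}.

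We do not know whether parallel lines give the best leading constant. Corollary~\ref{cor:cert} shows that short certificates exist, but not that one can be found with equally few adaptive inspections. Node failures also remain open.

\section{Appendix}

\subsection{A conditional bound on the leading constant}
Write $v\leftrightarrow A$ if surviving edges join $v$ to a node of $A$. The gluing inequality proposed in~\cite{kn} states that, in every finite graph with independent edge failures,
\begin{equation}\label{eq:glue}
\Pr(v\leftrightarrow t)\ge\Pr(v\leftrightarrow A)\min_{u\in A}\Pr(u\leftrightarrow t)
\end{equation}
for all nodes $v,t$ and all nonempty node sets $A$. No result above depends on it. Assuming it, parallel lines are asymptotically optimal within a factor $2$ for common supply.

\begin{proposition}
Assume \eqref{eq:glue}, common supply, no hop limit, and $k=|V_S|+|V_D|\le\Lambda$. For every $\tau>0$,
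\[
\Ex x\le\big(\Lambda+12e^\tau\sqrt{k\Lambda}\big)/\tau.
\]
Hence $\Ex x\le(2+o(1))\Lambda/\ln(\Lambda/k)$ as $\Lambda/k\to\infty$.
\end{proposition}
\pf Subdivide each edge into $j$ pieces with survival probability $(1-F_e)^{1/j}$. This preserves $\Lambda$ and the law of $x$. As $j\to\infty$, all failure probabilities drop below $1/2$, and the sum $\Lambda'=\sum_eF_e/(1-F_e)$ over the new edges tends to $\Lambda$. So we may assume $F_e\le1/2$ and prove the bound with $\Lambda'$ as its first term.

Let $U=V_D\setminus\s$, and let $r$ count the edges between the islands meeting $V_S$ and those meeting $U$. Define $\xi$ and $Z$ as in Lemma~\ref{lem:touch}, now with scores $\mathbf 1_{e\in I}-F_e$. Then $r\le2Z(V_S,U)$. From $e^y\le1+y+y^2$ for $|y|\le1$, we get $\Ex e^{\theta\xi(A)}\le e^{\theta^2\Lambda}$ for $|\theta|\le1$. Hence $\Ex e^{\theta Z(A,A')}\le e^{9\theta^2\Lambda}$ for fixed $A,A'$ and $0<\theta\le1/3$. There are at most $2^k$ possible sets $U$. The argument for (T1), with $\theta=\frac13\sqrt{k/\Lambda}$, gives
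\[
\Ex r\le2(k/\theta+9\theta\Lambda)=12\sqrt{k\Lambda}.
\]

Condition on the set $P$ of nodes joined to $V_S$. This determines $U$ and leaves the law of the edges of $G-P$ unchanged. If $U=\emptyset$, then $x=0$. Otherwise identify $U$ to a node $t$ of $G-P$, and put $a(v)=\Pr(v\leftrightarrow t)$ in that graph. For $0<y\le1$, let $D_y$ be the set of nodes joined to $\{u:a(u)\ge y\}$. By \eqref{eq:glue},
\[
\Pr(v\in D_y)\le a(v)/y.
\]
Let $J_y$ be the set of edges of $G$ with exactly one end in $D_y$. These edges have failed and cut $U$ off from $V_S$, so $J_y$ is an explanation.

The expected number of edges of $J_y$ with an end in $P$ is at most $\Ex[r\mid P]/y$. Now consider an edge $e=uv$ of $G-P$ with $a(v)\le a(u)$. If $y\le a(v)$, then $e\notin J_y$. Otherwise, whenever $e\in J_y$, repairing $e$ puts $v$ in $D_y$. Therefore
\[
\Pr(e\in J_y)\le\frac{F_e}{1-F_e}\cdot\frac{a(v)}y\cdot\mathbf 1_{y>a(v)}.
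\]
Average over $y\in[e^{-\tau},1]$ with density $1/(\tau y)$. The edge $e$ contributes at most $F_e/(\tau(1-F_e))$, so
\[
\Ex[x\mid P]\le\big(\Lambda'+e^\tau\,\Ex[r\mid P]\big)/\tau.
\]
Taking expectations proves the bound. For the last claim, set $\tau=\frac12\ln(\Lambda/k)-\ln\ln(\Lambda/k)$. \done

\end{document}
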